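# Signing with Actions: Tight Connectivity Thresholds for Byzantine-Resilient Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized actor-critic multi-agent reinforcement learning (AC-MARL) when an attacker can alter or drop $F$ transmissions per time step. Existing exact methods outvote the attacker, which forces every cut of the network to carry more than $2F$ transmissions in each direction. We ask whether agents can instead authenticate messages with their publicly observed actions, without changing their behavior. They can, and we determine exactly how much connectivity policy evaluation then needs. If the law of the state-action trajectory must be unchanged, exact learning is possible if and only if every cut contains more than $F/2$ links infinitely often. If the law of the entire trajectory may change by $\varepsilon$ in total variation, the threshold is $F/4$, for every $\varepsilon\in(0,1)$. On the same networks, the actor follows the attack-free limiting ODE. The method uses no pre-shared keys, no computational assumptions, and no knowledge of $F$.

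## I. Introduction

In decentralized AC-MARL [3], agents observe a common state and joint action, receive private rewards, and exchange parameters over a network in order to maximize the team reward. Defenses against Byzantine agents, such as [4], guarantee convergence only to a neighborhood of the attack-free limit.

Lee and Panagou [1], extending their work on Q-learning [2], recover the exact limit when all agents cooperate and only the links are attacked. Their algorithm, FRAC-MARL, compares copies of a message relayed along different two-hop paths. Its topological condition, $(r,r')$-redundancy, requires at least $2F+1$ links across every cut at every step.

Better routing cannot remove the need for an honest majority. Reliable communication requires more than $2F$ transmissions across each cut [5], [6], and this threshold persists in later work on adversarial edges, mobile attackers, and dynamic networks [7]–[9]. With the two rounds per step of [1], it amounts to $F+1$ links.

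The model of [1], however, has a resource that a communication network lacks. Every agent follows a stochastic policy, and its actions are visible to all and cannot be corrupted. If agents could act freely, they could spell out their parameters and dispense with the network, but they would no longer be executing their policies. We therefore ask: *how much connectivity is needed if the agents' behavior must not change?* Under this constraint the trajectory alone says nothing about the rewards. It can still be correlated with the messages, and we show that this suffices to expose forgeries.

Communication through actions has been studied without an attacked network. Sokota et al. [10] preserve the policy on average over a random message, Wu et al. [11] trade rate against reward, and Chen and Gündüz [12] study distribution-preserving embedding for an observer of states. Dynamic watermarking [13] uses private actuation noise to expose false sensor reports. In cryptography, an authentic side channel is known to remove the need for an honest majority of wires [14], [15] and to authenticate long messages [16]. There the users choose what the side channel carries. Here its law is prescribed, is unknown to the receiver, and must stay fixed under every attack, although the attacker reads all keys. This last requirement produces the two thresholds below, which to our knowledge are new.

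#### Contributions

- We propose Action-Signed AC-MARL (ASAC-MARL), which samples exactly on-policy. It attains the attack-free critic limit and actor ODE whenever the links that deliver infinitely many unaltered messages form a strongly connected digraph, however many messages are corrupted.
- We show that, with an arbitrarily small change in the trajectory law, weak connectivity of that digraph suffices.
- We prove matching impossibility results for policy evaluation, for arbitrary randomized algorithms and arbitrary graph sequences.

For a fixed graph, the requirements compare as follows.

| Algorithms | Edge connectivity |
|---|---|
| FRAC-MARL [1] | at least $2F+1$ |
| Any algorithm whose actions are fresh policy samples | at least $F+1$ |
| Trajectory law unchanged (Theorem 3) | exactly $\lfloor F/2\rfloor+1$ |
| Trajectory law within $\varepsilon\in(0,1)$ (Theorem 3) | exactly $\lfloor F/4\rfloor+1$ |

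## II. Notation

We write $d_{\rm TV}$ for total variation distance and $\oplus$ for addition modulo 2. Products of binary matrices and vectors are taken modulo 2. For $R\in\{0,1\}^{m+b-1}$, let $H_R$ be the $m\times b$ Hankel matrix with entries $(H_R)_{pq}=R_{p+q-1}$. A cut is a nonempty proper subset $U$ of the agents. Its complement is $\bar U$, and $\partial_tU$ is the set of undirected links between $U$ and $\bar U$ at time $t$.

## III. Preliminaries

Agents $\mathcal V=\{1,\dots,n\}$ communicate over a sequence of undirected graphs $\mathcal G_t$. They act in a Markov decision process with finite state space $\mathcal S$, finite action spaces $\mathcal A^i$, a fixed initial distribution, and discount factor $\gamma\in(0,1)$.

At step $t$, the agents choose $a_t=(a_t^1,\dots,a_t^n)$ in state $s_t$. All of them observe $a_t$ and $s_{t+1}$, while only agent $i$ observes $r^i_{t+1}=r^i(s_t,a_t)$. Two communication rounds follow. In each round, an agent may send a finite binary string to each neighbor.

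### A. Policies and Attack-Free Limits

Agent $i$ has a policy $\pi^i_{\theta^i}$ with $\theta^i\in\Theta^i$. Let $\pi_\theta=\prod_i\pi^i_{\theta^i}$ and $\Theta=\prod_i\Theta^i$. Values and rewards are approximated by $\phi(s)^\top v$ and $f(s,a)^\top\lambda$, with $v\in\mathbb R^L$ and $\lambda\in\mathbb R^M$. The first assumption collects hypotheses of [1].

**Assumption 1.** The feature matrices of $\phi$ and $f$ have full column rank. Each $\Theta^i$ is a compact hyper-rectangle. The policies are positive and continuously differentiable in $\theta$, and each $\pi_\theta$ induces an irreducible, aperiodic state chain. All agents follow the protocol.

Let $\mathbb E_\theta$ denote expectation over a stationary transition $(s,a,s')$ under $\pi_\theta$. Define $z^i_\theta=(v,\lambda)$ by

$$\mathbb E_\theta\big[\phi(s)\big(r^i(s,a)+\gamma\phi(s')^\top v-\phi(s)^\top v\big)\big]=0,\qquad \mathbb E_\theta\big[f(s,a)\big(r^i(s,a)-f(s,a)^\top\lambda\big)\big]=0.\tag{1}$$

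The coefficient matrices are invertible and continuous in $\theta$ [1], [3]. By linearity, $(v_\theta,\lambda_\theta):=\frac1n\sum_iz^i_\theta$ solves (1) for the team-average reward. This is the attack-free critic limit of [1, Theorem 1].

Put $\delta(v,\lambda)=f(s,a)^\top\lambda+\gamma\phi(s')^\top v-\phi(s)^\top v$. The attack-free actor ODE of [1, Theorem 2] is

$$\dot\theta=\hat\Psi_\Theta[g(\theta)],\qquad g^i(\theta)=\mathbb E_\theta\big[\delta(v_\theta,\lambda_\theta)\nabla_{\theta^i}\log\pi^i_{\theta^i}(a^i\mid s)\big],\tag{2}$$

where $\hat\Psi_\Theta$ projects onto the tangent cone of $\Theta$. We write $\Psi_\Theta$ for the projection onto $\Theta$.

**Assumption 2.** Each $\mathcal A^i$ is publicly divided into two nonempty classes, *labeled* 0 and 1. The agents know a number $\rho=2^{-\tau}$, with $\tau\ge2$ an integer, such that every policy gives each label probability at least $2\rho$ in every state.

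By positivity and compactness, such a $\rho$ exists whenever every agent has at least two actions.

### B. Byzantine Edge Attacks and Transparency

**Definition 1 (Byzantine edge attack [1]).** A transmission is one message sent over one link, in one direction, in one round. An *attack* replaces or drops transmissions. It is *$F$-total* if it affects at most $F$ transmissions per step.

The attacker is computationally unbounded. It knows the rewards and the entire past, including all internal states and the messages of the current round. It cannot foresee random draws that have not yet been made.

An agent's *view* consists of its observations, received messages, and random draws. An algorithm determines actions, messages, and outputs from views. Draws take values in a fixed countable set, with a distribution that may depend on the view.

**Definition 2 (Transparency).** Fix $\theta$, and let $\mathbb P_\theta$ be the law of $(s_t,a_t)_{t\ge0}$ under $\pi_\theta$. An algorithm is *$\varepsilon$-transparent* if, for all reward functions and all $F$-total attacks, the law of its infinite trajectory is within $\varepsilon$ of $\mathbb P_\theta$ in total variation.

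Thus a $0$-transparent algorithm preserves every return distribution and every safety probability of the policy.

**Problem 1.** For which graph sequences is there an $\varepsilon$-transparent algorithm such that, for all reward functions and all $F$-total attacks, every agent's output $(v^i_t,\lambda^i_t)$ converges almost surely to $(v_\theta,\lambda_\theta)$?

**Remark 1.** Suppose that actions are fresh policy samples and that $|\partial_tU|\le F$ for all $t$. Then the classical argument [5], [6] applies. The attacker simulates a copy of $U$ with different rewards and substitutes its messages in one of the two rounds. The agents in $\bar U$ cannot tell which round is authentic.

## IV. Method

Each packet contains random *promises* about the labels of its sender's future actions. The promises are distributed so that keeping them reproduces the policy. They are tied to the contents of the packet by a hash whose seed is generated, by ordinary actions, only after delivery. A forged packet therefore makes promises that its alleged sender is likely to break.

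This gives the *exact mode* of our algorithm. In *reply mode*, each packet also carries a key, and the recipient answers through its actions, using the key as a one-time pad. An unaltered transmission then carries information in both directions.

### A. Action-Signed AC-MARL (ASAC-MARL)

**Playing a symbol.** Let $q_y$ be the probability of label $y$ under an agent's policy in the current state. To *play* $\sigma\in\{0,1,*\}$, the agent first selects a label:

- If $\sigma\neq*$, the label is $\sigma$. Such a symbol is a *promise*.
- If $\sigma=*$, the label is $y$ with probability $(q_y-\rho)/(1-2\rho)$.

It then samples its policy conditioned on that label. In a *plain* step, it samples the policy directly.

Let $\mu$ give the symbols $0,1,*$ probabilities $\rho,\rho,1-2\rho$, and set $*\oplus y=*$. Then $\mu$ is invariant under adding a bit, and two properties follow directly.

**(P1)** Playing a symbol drawn from $\mu$ produces an action distributed according to the policy.

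**(P2)** In a plain step, or when $*$ is played, each label has probability at most $1-\rho$ given the entire past.

**Tables.** Time is divided into epochs $k=1,2,\dots$, during which policies are constant. Each agent keeps a table with one record $(h,c,z)$ per agent, initially zero. Here $h$ is an epoch stamp, $c$ counts actor updates, and $z$ estimates the solution of (1).

In epoch $k$, we require $h,c\in\{0,\dots,k\}$. The coordinates of $z$ must be multiples of $2^{-p}$ in $[-2^p,2^p]$, where $p=\lceil\log_2(k+1)\rceil$. A table thus takes $b_k=O(n(L+M)\log(k+1))$ bits. Malformed packets and tables are discarded.

**Lengths.** For an integer $\ell_0\ge1$, set

$$\ell_k=\ell_0+\lceil\ln^2k\rceil,\qquad m_k=\frac{\ell_k}{\rho},\qquad m'_k=\frac{\ell_k+b_k}{\rho},\qquad \kappa_k=\frac{n^2+n^2\tau m'_k+2\ell_k}{\rho}.$$

In exact mode, set $\kappa_k=0$ instead. Epoch $k$ has $T_k=C\ell_k$ steps. The integer $C$, which depends only on $n$, $L+M$, and $\rho$, is chosen so that the phases below fit. All remaining steps are plain.

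**Verification.** In epoch $k$, agent $i$ sends a packet $(i,x^i,u^i)$. The *payload* $x^i$ consists of its table and a fresh uniform key $K^i\in\{0,1\}^{\kappa_k}$. The *pad* $u^i$ consists of $m_k$ fresh independent symbols of law $\mu$. These packets are processed during epoch $k+1$ in the following phases, of which the last two occur only in reply mode.

1. *Challenge.* All agents take $m_k+b_k+\kappa_k-1$ plain steps. Let $R^i$ be the labels of agent $i$.

2. *Signature.* Agent $i$ plays $u^i\oplus H_{R^i}x^i$. Another agent *accepts* a received packet $(i,x,u)$ if $u$ has at least $\ell_k$ promises and the labels of $i$ keep every promise in $u\oplus H_{R^i}x$. It retains the first accepted packet with each index.

3. *Second challenge.* All agents take $n\tau m'_k+\kappa_k-1$ plain steps, with labels $\tilde R^i$. The string $H_{\tilde R^i}K^i$ is cut into blocks of $\tau$ bits. Two fixed patterns are read as 0 and 1, and all others as $*$. This gives strings $w^{i,1},\dots,w^{i,n}$ of $m'_k$ symbols each.

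4. *Reply.* There are $n$ slots of $m'_k$ steps. In slot $i$, each agent $j$ that accepted a packet with index $i$ computes $w^{i,j}$ from the key in that packet. Its reply is $\ell_k$ zeros followed by its own epoch-$k$ table. It adds the successive reply bits to the successive promises of $w^{i,j}$, as far as both last, and plays the result. All other agents take plain steps.

   Agent $i$ decodes by adding the promises of $w^{i,j}$ to the corresponding labels of $j$. It accepts the decoded table if there are at least $\ell_k+b_k$ promises and the first $\ell_k$ decoded bits are zero.

**Algorithm 1: ASAC-MARL (agent $i$, epoch $k$).** The inputs are positive step sizes with $\alpha_c\to0$ and $\sum_c\alpha_c=\infty$. Initially $c^i=0$ and $z^i=0$.

1. Write $(k,c^i,z^i)$ as the agent's own record, rounding $z^i$ to the nearest allowed value.
2. Draw $u^i$ and $K^i$. Send the packet to all current neighbors in every round of the epoch.
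3. Meanwhile, act according to the phases for the packets of epoch $k-1$. In epoch 1, take plain steps.
4. At the end of the epoch, merge all accepted tables, keeping a record with the largest stamp for each $j\ne i$.
5. Set $(v^i,\lambda^i)$ to the average of the $n$ estimates in the table.
6. Compute $z^i$ by solving (1) with $\mathbb E_\theta$ replaced by the epoch average, as in least-squares TD [17]. Use zero if the system is singular.
7. If every counter in the table is at least $c^i$, let $\hat g^i$ be the epoch average of $\delta(v^i,\lambda^i)\nabla_{\theta^i}\log\pi^i_{\theta^i}$. Set $\theta^i\leftarrow\Psi_{\Theta^i}(\theta^i+\alpha_{c^i}\hat g^i)$ and increment $c^i$.

For policy evaluation, line 7 is omitted. For fixed problem parameters, a packet sent at time $t$ has $O(\log^2t)$ bits. No agent needs to know the graph, the transition kernel, or another agent's policy.

### B. $q$-Recurrent Connectivity

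**Definition 3.** A graph sequence is *$q$-recurrently connected* if every cut $U$ satisfies $|\partial_tU|\ge q$ for infinitely many $t$.

These times may differ between cuts and may be arbitrarily far apart.

**Definition 4.** An ordered pair $(i,j)$ is *live* in an execution if infinitely many transmissions from $i$ to $j$ arrive unaltered. Let $\mathcal L$ be the event that the live digraph is strongly connected (exact mode) or weakly connected (reply mode).

**Lemma 1.** *Under an $F$-total attack, $\mathcal L$ holds in exact mode if the sequence is $(\lfloor F/2\rfloor+1)$-recurrently connected. It holds in reply mode if the sequence is $(\lfloor F/4\rfloor+1)$-recurrently connected.*

*Proof.* At step $t$, exactly $2|\partial_tU|$ transmissions leave $U$, and $4|\partial_tU|$ cross the cut in either direction. In the respective cases, this number exceeds $F$ infinitely often. There are finitely many pairs of agents, so a live pair leaves, respectively crosses, every cut. ∎

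### C. Theoretical Analysis

Throughout this subsection, Assumptions 1 and 2 hold and the attack is arbitrary, with no bound on its budget. Let $\theta_k$ be the joint parameter in epoch $k$, and set

$$\eta_k=\exp(-\rho\ell_k),\qquad \varepsilon_k=6n^2T_k\eta_k.$$

The sum $\sum_k\varepsilon_k$ is finite and tends to zero as $\ell_0\to\infty$.

We begin with two hashing facts. They adapt Toeplitz hashing [18] and privacy amplification [19], [20] to seeds made of biased, dependent actions.

**Lemma 2.** *Let $R$ be an agent's labels in consecutive plain steps. Let a vector $x\neq0$, an index set $J$, and bits $(w_p)_{p\in J}$ be determined before these steps. Given the past, the probability that $(H_Rx)_p=w_p$ for all $p\in J$ is at most $(1-\rho)^{|J|}$. The same holds for $H_R^\top$.*

*Proof.* Let $q$ be the last index with $x_q=1$. Then $(H_Rx)_p$ equals $R_{p+q-1}$ plus a function of earlier labels. Apply (P2) for each $p\in J$ in increasing order. The transpose is also a Hankel matrix with seed $R$. ∎

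**Lemma 3.** *Let $K$ be uniform on $\{0,1\}^b$, and let $Z$ take values in a finite set $\mathcal Z$. Let $H$ be a random $N\times b$ binary matrix, independent of $(K,Z)$, with $\mathbb P(H^\top\chi=\xi)\le\beta$ for all $\chi\ne0$ and all $\xi$. If $W^\circ$ is an independent uniform $N$-bit string, then*

$$\mathbb E_H\,d_{\rm TV}\big((Z,HK),(Z,W^\circ)\big)\le\tfrac12\sqrt{|\mathcal Z|\,2^N\beta}.$$

*Proof.* Put $p_z(x)=\mathbb P(K=x,Z=z)\le2^{-b}$ and $\hat p_z(\xi)=\sum_xp_z(x)(-1)^{\xi\cdot x}$. Parseval's identity gives

$$\sum_\xi\hat p_z(\xi)^2=2^b\sum_xp_z(x)^2\le\mathbb P(Z=z).$$

For fixed $H$, let $\Delta_z(w)=\mathbb P(Z=z,HK=w)-2^{-N}\mathbb P(Z=z)$. By Cauchy–Schwarz and Parseval,

$$\|\Delta_z\|_1^2\le2^N\|\Delta_z\|_2^2=\sum_{\chi\ne0}\hat p_z(H^\top\chi)^2.$$

Hence $\mathbb E_H\|\Delta_z\|_1\le\sqrt{2^N\beta\,\mathbb P(Z=z)}$. Sum over $z$ and apply Cauchy–Schwarz again. ∎

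A *forgery* is the acceptance of a packet $(i,x,u)$ with $x\ne x^i$.

**Lemma 4.** *Given the entire past at the end of epoch $k$, a forgery among the packets of epoch $k$ has probability at most $2n^2T_k\eta_k$.*

*Proof.* At most $2n^2T_k$ packets were received, and all are fixed before the challenge. Consider one, $(i,x,u)$, with $x\ne x^i$ and at least $\ell_k$ promises. Divide its promise positions into $J_1$, where $u^i_p\neq*$, and $J_2$, where $u^i_p=*$.

Acceptance requires $(H_{R^i}(x\oplus x^i))_p=u_p\oplus u^i_p$ on $J_1$. By Lemma 2, this has probability at most $(1-\rho)^{|J_1|}$. On $J_2$, agent $i$ plays $*$. Given the challenge, (P2) shows that it keeps the promises there with probability at most $(1-\rho)^{|J_2|}$. The product is at most $(1-\rho)^{\ell_k}\le\eta_k$, and a union bound finishes the proof. ∎

Let $\mathcal H_k$ be generated by the trajectory up to and including the first state of epoch $k$, together with all packets sent or received in epochs at most $k-2$. By induction, $\mathcal H_k$ determines $\theta_k$ and the tables at the start of epoch $k$.

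**Lemma 5.** *Given $\mathcal H_{k+1}$, the trajectory of epoch $k+1$ has exactly the law of a run of $\pi_{\theta_{k+1}}$ in exact mode. In reply mode, it is within $\varepsilon_k$ of that law.*

*Proof.* Let $u$ and $K$ collect the pads and keys of epoch $k$. They are drawn after all packets of epoch $k-1$ have arrived, and no action in epoch $k$ uses them or any packet of epoch $k$. Hence $(u,K)$ is independent of $\mathcal H_{k+1}$. We condition on $\mathcal H_{k+1}$ throughout.

**Part 1 (phases 1 and 2).** Condition also on $K$. The challenge is on-policy and independent of $u$. Given the challenge, the symbols of the strings $u^i\oplus H_{R^i}x^i$ are independent with law $\mu$. The symbols played at a step are therefore independent of the preceding trajectory. By (P1), the trajectory $X'$ of these two phases, including its final state, is on-policy.

This proves the claim for exact mode. The law of $X'$ does not depend on $K$, so $K$ remains uniform given $X'$.

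**Part 2 (phases 3 and 4).** Now condition on $X'$ instead of $K$. Let $Z$ be the set of pairs $(i,j)$ such that $j$ accepted a packet with index $i$. The attacker can correlate $Z$ with $K$, but $Z$ takes at most $2^{n^2}$ values. The trajectory $X''$ of phase 3 is on-policy and independent of $(K,Z)$.

Let $H$ be block diagonal with blocks $H_{\tilde R^i}$. By Lemma 2, it satisfies the hypothesis of Lemma 3 with $\beta=(1-\rho)^{\kappa_k}$ and $N=n^2\tau m'_k$. The choice of $\kappa_k$ gives

$$d_{\rm TV}\big((X'',Z,HK),(X'',Z,W^\circ)\big)\le\exp(-\ell_k)\le\eta_k.\tag{3}$$

Modify the execution in two stages. First, let every replying agent use the true key. This changes nothing unless a forgery occurs. Second, replace $HK$ by $W^\circ$, at cost (3).

Given $(X'',Z)$, the symbols of the strings $w^{i,j}$ are now independent with law $\mu$. The replies are fixed, and adding them preserves this law, because the promises are uniform bits given their positions. By (P1), the modified trajectory is on-policy. By Lemma 4, the total cost is at most $(2n^2T_k+1)\eta_k\le\varepsilon_k$. ∎

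**Lemma 6.** *Almost surely on $\mathcal L$, all stamps in all tables tend to infinity, and eventually every record is one that its owner wrote.*

*Proof.* Call epoch $k$ *good* if none of the following occurs for its packets.

- A forgery occurs. This has probability at most $2n^2T_k\eta_k$.
- Some true pad has fewer than $\ell_k$ promises. Each pad has $2\ell_k$ promises in expectation, so Chernoff's bound gives probability at most $n\exp(-\ell_k/4)\le n\eta_k$.
- Some $w^{i,j}$ has fewer than $\ell_k+b_k$ promises. By (3) and Chernoff's bound, this has probability at most $(n^2+1)\eta_k$.
- A reply is accepted from an agent that took plain steps in that slot. By (P2), this has probability at most $n^2\eta_k$.

These bounds sum to at most $\varepsilon_k$. By the Borel–Cantelli lemma, all epochs after some finite $k_0$ are good.

Every table accepted from a good epoch is a true table. Tables from epochs up to $k_0$ have stamps at most $k_0$. By induction, every record with a larger stamp was written by its owner.

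If a packet passes unaltered from $i$ to $j$ in a good epoch, then $j$ merges the table of $i$. In reply mode, $i$ also merges the table of $j$. Fix an owner $l$, and consider the agents whose stamp for $l$ tends to infinity. This set contains $l$. Since stamps never decrease, it is closed under live pairs, and in reply mode also under their reversals. On $\mathcal L$, it is all of $\mathcal V$. ∎

**Lemma 7.** *Almost surely, the empirical law of $(s_t,a_t,s_{t+1})$ in epoch $k$ differs from the stationary law under $\pi_{\theta_k}$ by $o(1)$. Consequently, the estimate that agent $i$ writes with stamp $k+1$ is $z^i_{\theta_k}+o(1)$.*

*Proof.* Let $\psi$ be the indicator of one triple. Let $P_\theta$ and $d_\theta$ be the state transition matrix and its stationary law, and let $\psi_\theta(s)$ be the mean of $\psi$ given the state $s$. The vector

$$\chi_\theta=(I-P_\theta+\mathbf 1d_\theta^\top)^{-1}\psi_\theta$$

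is continuous in $\theta$, hence uniformly bounded, and it satisfies $(I-P_\theta)\chi_\theta=\psi_\theta-(\mathbb E_\theta\psi)\mathbf 1$. Under $\pi_\theta$, the variables

$$\psi(s_t,a_t,s_{t+1})-\mathbb E_\theta\psi+\chi_\theta(s_{t+1})-\chi_\theta(s_t)$$

are therefore bounded martingale differences.

Fix $\zeta>0$. By Azuma's inequality and Lemma 5, for large $k$ the epoch average of $\psi$ deviates by more than $\zeta$ with probability at most $2\exp(-C'\zeta^2T_k)+\varepsilon_{k-1}$, where $C'>0$ is a constant. This is summable because $T_k\ge\ln^2k$, so Borel–Cantelli gives the first claim.

The second claim follows because the matrices in (1) have uniformly bounded inverses and the rounding error vanishes on bounded sets. ∎

We can now state the convergence results, beginning with the critic.

**Theorem 1.** *Fix $\theta$ and run ASAC-MARL without line 7, under any attack. In exact mode, the trajectory has law $\mathbb P_\theta$. In reply mode, its law is within $\sum_k\varepsilon_k$ of $\mathbb P_\theta$. In both modes, almost surely on $\mathcal L$,*

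$$(v^i_t,\lambda^i_t)\to(v_\theta,\lambda_\theta)\qquad\text{for all }i\in\mathcal V.$$

*Proof.* Epoch 1 is plain. By averaging, the conclusions of Lemma 5 also hold given only the preceding trajectory. Coupling epoch by epoch proves the claims about the law. By Lemmas 6 and 7, the estimate for $j$ in every table converges to $z^j_\theta$, and line 5 averages these estimates. ∎

For the actor, let $\vartheta^i_c$ be the parameter of agent $i$ after $c$ updates, and put $\vartheta_c=(\vartheta^i_c)_i$. Let $c^i_k$ be the counter of agent $i$ in epoch $k$, and put $c(k)=\min_ic^i_k$.

**Theorem 2.** *Run ASAC-MARL in either mode, under any attack. Almost surely on $\mathcal L$, we have $c(k)\to\infty$, $\theta_k-\vartheta_{c(k)}\to0$, and*

$$\vartheta_{c+1}=\Psi_\Theta\big(\vartheta_c+\alpha_c(g(\vartheta_c)+\zeta_c)\big),\qquad\zeta_c\to0.\tag{4}$$

*Proof.* By Lemma 6, we may restrict attention to epochs in which all records are authentic. A recorded counter is then at most its owner's current counter, so only agents with $c^i_k=c(k)$ can update.

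Suppose that $c(k)$ were eventually constant. Since the stamps tend to infinity, all recorded counters would eventually be at least that constant. Every agent attaining the minimum would then update, a contradiction. Thus $c(k)\to\infty$, and eventually the counters differ by at most one.

By Lemma 7, the table estimates are eventually bounded. Hence so is $\hat g^i$, and $\vartheta_{c+1}-\vartheta_c\to0$.

Suppose that agent $i$ updates from $c$ to $c+1$ at the end of a late epoch $k$. Consider its record for $j$, with stamp $h\le k$. Line 7 requires $c^j_h\ge c$, so all counters in epoch $h-1$ are at least $c-2$. All counters in epoch $k$ are at most $c+1$. Therefore both $\theta_{h-1}$ and $\theta_k$ equal $\vartheta_c+o(1)$.

By Lemma 7 and uniform continuity on $\Theta$,

$$(v^i,\lambda^i)=(v_{\vartheta_c},\lambda_{\vartheta_c})+o(1),\qquad \hat g^i=g^i(\vartheta_c)+o(1).$$

This proves (4). The bound on the spread of the counters also gives $\theta_k-\vartheta_{c(k)}\to0$. ∎

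Recursion (4) is a projected Euler scheme for the attack-free ODE (2), with vanishing error. By the Kushner–Clark theorem [21, Theorem 5.3.1], it converges to a locally asymptotically stable equilibrium whenever it visits a compact subset of that equilibrium's domain of attraction infinitely often. We keep this proviso because $g$ need not be a gradient.

### D. Optimality of the Thresholds

Exact transparency might seem compatible with replies, since a one-time pad is perfectly uniform. The obstacle is that the attacker can read a key before deciding whether to deliver it. We now show that this obstacle defeats every algorithm.

Fix a cut $U$ and a time $t_0$. A *blackout* drops all transmissions across the cut from step $t_0$ on and leaves all others intact. An algorithm's behavior under a blackout is defined even if the blackout exceeds the attack budget.

Fix a finite horizon and condition on a history from which a blackout is in force. Let $\omega$ be the trajectory up to the horizon, and let $D$ be the remaining draws of $\bar U$. The two sides interact only through $\omega$, so

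$$\mathbb P(\omega,D)=p(\omega)\,A(\omega)\,B(\omega,D).\tag{5}$$

Here $p$ is the product of the remaining transition probabilities. The factor $A$ is the total probability of the draws of $U$ that produce its actions in $\omega$, and it depends only on the views and rewards of $U$. The factor $B$ is the probability of $D$ along $\omega$, or zero if $D$ does not produce the actions of $\bar U$ in $\omega$. It depends only on the views and rewards of $\bar U$. Write $B(\omega)=\sum_DB(\omega,D)$.

**Lemma 8.** *Suppose that an algorithm is $0$-transparent and that $2|\partial_tU|\le F$ for all $t\ge t_0$. Let $\mathsf A$ be the attack that drops all transmissions from $U$ to $\bar U$ from step $t_0$ on. Then the views of $\bar U$ have the same joint law under $\mathsf A$ as under the blackout.*

*Proof.* Call an attack *one-sided* if it is idle before $t_0$ and, in each later round, drops all transmissions across the cut in one direction, chosen from the history. Such attacks are $F$-total.

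Fix a horizon. Let $\mathcal C$ be a history that ends just before delivery in a round at or after step $t_0$, and that has positive probability under some one-sided attack.

All one-sided continuations from $\mathcal C$ give the same conditional law $Q$ of $\omega$. Otherwise, two attacks that agree except after $\mathcal C$ would give different trajectory laws, contradicting $0$-transparency.

We show by backward induction on the round that, given $\mathcal C$, the pair $(\omega,D)$ has the same law whether we continue with $\mathsf A$ or with a blackout. After the last round there is nothing to prove.

For $a,b\in\{0,1\}$, deliver the current messages from $\bar U$ to $U$ if $a=1$, and those from $U$ to $\bar U$ if $b=1$. Impose a blackout afterwards. By (5), the resulting trajectory laws have the form

$$Q^{ab}(\omega)=p(\omega)A^a(\omega)B^b(\omega).$$

By the induction hypothesis, $Q^{10}$ and $Q^{01}$ are also obtained by making the same current delivery and then following $\mathsf A$. Both of these continuations are one-sided, so $Q^{10}=Q^{01}=Q$.

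As in the cut-and-paste lemma of communication complexity [22], we have $Q^{00}Q^{11}=Q^{10}Q^{01}=Q^2$. Hence

$$\sum_\omega\Big(\sqrt{Q^{00}(\omega)}-\sqrt{Q^{11}(\omega)}\Big)^2=2-2\sum_\omega Q(\omega)=0.$$

Thus $Q^{00}=Q^{11}=Q=Q^{10}$, and so $A^0(\omega)=A^1(\omega)$ whenever $p(\omega)B^0(\omega)>0$. It follows that

$$p(\omega)A^1(\omega)B^0(\omega,D)=p(\omega)A^0(\omega)B^0(\omega,D).$$

By the induction hypothesis, the left side is the law under $\mathsf A$. The right side is the law under the blackout. This completes the induction. Finally, $\mathcal C$, $\omega$, and $D$ determine the views of $\bar U$ in the same way under both attacks. ∎

The following theorem solves Problem 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold, and fix $\theta$, $F$, and the graph sequence.*

1. *For $\varepsilon=0$, Problem 1 is solvable if and only if the sequence is $(\lfloor F/2\rfloor+1)$-recurrently connected.*
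2. *For every $\varepsilon\in(0,1)$, it is solvable if and only if the sequence is $(\lfloor F/4\rfloor+1)$-recurrently connected.*

*Necessity holds even if the agents know $F$, the graph sequence, the transition kernel, and all policies.*

*Proof.* **Part 1 (sufficiency).** Combine Lemma 1 and Theorem 1. In case 2, choose $\ell_0$ so that $\sum_k\varepsilon_k\le\varepsilon$.

**Part 2 (reduction to a blackout).** Suppose that an algorithm solves the problem although the condition fails. Then some cut $U$ and time $t_0$ satisfy, for all $t\ge t_0$, the bound $2|\partial_tU|\le F$ in case 1 or $4|\partial_tU|\le F$ in case 2.

In case 2, the blackout is $F$-total. In case 1, Lemma 8 applies. The views of $\bar U$ contain the trajectory. In both cases, therefore, under the blackout the outputs of $\bar U$ converge correctly and the trajectory law is within $\varepsilon$ of $\mathbb P_\theta$.

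**Part 3 (messages before $t_0$ do not suffice).** For $x\in[0,1]$, give one agent in $U$ the reward $xf_1(s,a)$, where $f_1$ is the first reward feature. Give all other agents reward zero, and let $P_x$ be the law under the blackout. The first coordinate of $\lambda_\theta$ is $x/n$, so an agent in $\bar U$ has an estimate $\hat x_t$ converging to $x$ almost surely.

Let $o$ denote the views of $\bar U$ at the start of step $t_0$. It takes values in a countable set that does not depend on $x$. Put $\xi=(1-\varepsilon)/3$. For every $x$, some finite set $O$ has $P_x(o\in O)\ge1-\xi$. There are only countably many such finite sets, so one set $O$ serves infinitely many $x$. Choose distinct values $x_1,\dots,x_m$ among them, with $m>|O|/\xi$.

Let $E_l$ be the event that the estimate at the horizon is strictly closer to $x_l$ than to the other chosen values. Take the horizon so large that $P_{x_l}(E_l)\ge1-\xi$ for every $l$.

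By (5), the conditional law of $D$ given $(o,\omega)$ is $B(\omega,D)/B(\omega)$, which does not depend on $x$. Let $e_l(o,\omega)$ be the resulting conditional probability of $E_l$, set to zero when undefined. The events are disjoint, so $\sum_le_l\le1$. We obtain

$$1-2\xi\le P_{x_l}(E_l,\ o\in O)\le\sum_\omega P_{x_l}(\omega)\max_{o\in O}e_l(o,\omega)\le\varepsilon+\sum_\omega\mathbb P_\theta(\omega)\sum_{o\in O}e_l(o,\omega).$$

Summing over $l$ gives $m\xi\le|O|$, a contradiction. ∎

**Remark 2.** The impossibility results concern a fixed policy, as does [1, Theorem 1]. If policies may change freely with the rewards, those changes are themselves a channel. The positive results require exact observation of the action labels and, unlike FRAC-MARL, an attacker that cannot foresee future draws. Transparency concerns the law of the trajectory, so an observer who reads the packets can still predict the promised labels.

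## V. Recurrently Connected Network Graphs

For a fixed graph, $q$-recurrent connectivity is $q$-edge-connectivity, which can be verified in $O(n^3)$ time [23]. The minimum number of links is $n-1$ for $q=1$. For $2\le q<n$ it is $\lceil qn/2\rceil$, attained by Harary graphs [24]. In particular, any tree tolerates $F=1$ in exact mode and $F=3$ in reply mode.

Our condition covers every graph sequence allowed in [1], with a larger attack budget.

**Proposition 1.** *Suppose that every $\mathcal G_t$ is $(r,r')$-redundant for some $r>2F$. Then $\mathcal L$ holds under every $(4F+1)$-total attack in exact mode, and under every $(8F+3)$-total attack in reply mode.*

*Proof.* Redundancy requires that the pairs joined by at least $r$ paths of length at most two form a connected graph [1]. Every cut therefore separates such a pair. These paths are edge-disjoint, so $|\partial_tU|\ge2F+1$. Apply Lemma 1. ∎

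With $r=2F+1$, the construction in [1, Proposition 1] has $rn-r(r+1)/2$ links. For the ten-agent setting simulated there, the link counts are as follows.

| $F$ | Construction in [1] | Exact mode | Reply mode |
|---|---|---|---|
| 1 | 24 | 9 (tree) | 9 (tree) |
| 2 | 35 | 10 (ring) | 9 (tree) |

By Theorem 3, the last two columns are optimal for their transparency requirements.

## VI. Conclusion

The randomness in an agent's policy can authenticate its messages without changing its behavior. For asymptotic learning, Byzantine edge attacks are then no stronger than packet loss. Exact policy evaluation requires more than $F/2$ links across each cut infinitely often if the trajectory law is preserved, and more than $F/4$ if it may change by any $\varepsilon\in(0,1)$. Both conditions are sufficient, and both yield the attack-free actor ODE. We have not optimized the epoch lengths or established finite-time rates.
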